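# The Price of Exploration: Nearly Optimal Sampling of Lipschitz Tilts of Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many evaluations of an unknown 1-Lipschitz function $f$ are needed to sample from the distribution proportional to $e^f\Lambda$, where $\Lambda$ is any given log-concave distribution. Let $\omega_\star$ be the largest overlap, meaning one minus the total variation distance, that a single proposal can have with all these targets. Let $H$ be the largest Kullback–Leibler divergence of a target from $\Lambda$, assumed finite. At fixed accuracy, every algorithm needs at least $c/\omega_\star-1$ evaluations, even if it also observes derivatives. The Ex²MCMC algorithm, with one auxiliary state and a suitable global proposal, needs at most $C(1+H)^9/\omega_\star$. The constants depend neither on $\Lambda$ nor on the dimension. Only evaluations of $f$ are counted. We prove the same formula for product distributions on finite alphabets and for permutations, at fixed Lipschitz constant and up to factors polynomial in the number of coordinates.

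## 1 Introduction

Suppose that a distribution $\Lambda$ is easy to simulate, and that one wants samples from its reweighted version $\Pi_f\propto e^f\Lambda$. In Bayesian inference, $\Lambda$ is the prior and $f$ is the log-likelihood. When a GAN is treated as an energy-based model (Che et al., 2020), $\Lambda$ is the latent distribution and $f$ is the discriminator's logit composed with the generator. In both cases $f$ is expensive to evaluate, it may have many modes, and often little is known about it beyond a Lipschitz constant.

Lagutin et al. (2021) proposed Ex²MCMC for such problems. It alternates global moves, which resample from a pool of independent proposals, with local moves. They proved geometric ergodicity, with constants that involve upper bounds on the importance weights. This leaves open how much the combination can gain on multimodal targets, and whether some other algorithm could gain more.

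We answer both questions for Lipschitz $f$ and log-concave $\Lambda$, up to a polynomial factor. The cost of importance sampling is typically exponential in the Kullback–Leibler divergence (Chatterjee and Diaconis, 2018). Once local moves are added, the worst-case cost is governed by the inverse of the *overlap* between proposal and target, which can be exponentially smaller.

**Contributions** We prove the following results, in which cost is the number of evaluations of $f$.

- On every Polish metric probability space, the inverse $1/\omega_\star$ of the best worst-case overlap is, up to constants, a lower bound for all algorithms (Theorem 1).
- Under an interpolation property of $\Lambda$ and regularity of the local proposals, we bound the mixing time of Ex²MCMC with an auxiliary state. The bound is linear in the inverse overlap, and it assumes no mixing within the modes of the target (Theorem 3).
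- For every log-concave $\Lambda$ with $H=\sup_f\mathrm{KL}(\Pi_f\|\Lambda)<\infty$, the two bounds match at fixed accuracy up to a dimension-free factor $O((1+H)^9)$ (Theorem 6). In particular, gradients cannot save more than this factor.
- We obtain the corresponding result on finite graphs that carry a non-expanding random walk (Theorem 8). On the hypercube this gives the exact exponent for every fixed Lipschitz constant (Corollary 9).

## 2 Ex²MCMC with an auxiliary state

### 2.1 From importance weights to overlap

Let $(\mathbb X,\mathrm{dist})$ be a Polish metric space with a Borel probability measure $\Lambda$. Let $\mathcal F$ be the set of 1-Lipschitz functions $f$ with $Z_f=\Lambda(e^f)<\infty$. Other Lipschitz constants are obtained by rescaling the metric. Write $w_f=e^f/Z_f$ and $\Pi_f=w_f\Lambda$.

We describe a global proposal by its positive probability density $\ell$ with respect to $\Lambda$. Its overlap with $\Pi_f$ is $\Lambda(\ell\wedge w_f)=1-\|\ell\Lambda-\Pi_f\|_{\rm TV}$. Define

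$$
\omega(\ell)=\inf_{f\in\mathcal F}\Lambda(\ell\wedge w_f),\qquad
\omega_\star=\sup_\ell\omega(\ell),\qquad
H=\sup_{f\in\mathcal F}\mathrm{KL}(\Pi_f\|\Lambda).
$$

The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) gives $\omega_\star\ge\omega(1)\ge e^{-H}/2$.

Consider randomized algorithms that know $(\mathbb X,\mathrm{dist},\Lambda)$, evaluate $f$ at adaptively chosen points, and return any point of $\mathbb X$. Let $\mathcal Q_\varepsilon$ be the smallest worst-case number of evaluations with which the output can be within total variation distance $\varepsilon$ of $\Pi_f$ for every $f\in\mathcal F$. All other computation is free.

**Theorem 1.** *For every $(\mathbb X,\mathrm{dist},\Lambda)$ and $\varepsilon\in(0,1)$,*

$$
\mathcal Q_\varepsilon\ge\frac{(1-\varepsilon)^2}{8\,\omega_\star}-1 .
$$

*The bound holds for any oracle that gives the same reply at $x$ to functions that agree near $x$.*

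The proof is in Appendix A.1. A minimax argument produces a random target that has small mean overlap with every member of the class. We hide this target behind its own pointwise quantile, which is again Lipschitz. No symmetry of $\Lambda$ is needed.

### 2.2 From i-SIR to Ex²MCMC with an auxiliary state

Let $\mu=v\lambda$, where $\mu$ and $\lambda$ are probability measures and $v>0$. One step of iterated sampling importance resampling (i-SIR) forms a pool from the current state and $N-1$ independent draws from $\lambda$. It then selects a member with probability proportional to $v$. We use the following known facts (Andrieu et al., 2018; Lagutin et al., 2021), whose short proof is recalled in Appendix A.2.

**Lemma 2.** *For $N\ge2$, the i-SIR kernel is $\mu$-reversible and positive semidefinite on $L^2(\mu)$. From $x$, it dominates the measure*

$$
\frac{N-1}{v(x)+v(y)+N-2}\,\mu(dy).
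$$

A global jump from $x$ to $y$ is easy when both points lie where proposal and target overlap. We separate these two requirements by adding a state $\circ$ through which the jump can pass. For $M>0$, the extended target is

$$
\bar\Pi=\frac{M\delta_\circ+e^f\Lambda}{M+Z_f}.
$$

Conditioning $\bar\Pi$ on $\mathbb X$ gives $\Pi_f$.

For local moves we use dependent proposals that share a latent variable. Let $S(x,d\eta)$ be a Markov kernel, and let $\Lambda_\eta$ be the conditional law of $x$ given $\eta$ under $\Lambda(dx)S(x,d\eta)$.

> **Algorithm 1: One iteration of Ex²MCMC with an auxiliary state**
>
> **Input:** state $Y\in\mathbb X\cup\{\circ\}$; parameters $N,M,\ell,S$.
>
> 1. Form a pool from $Y$ and $N-1$ independent draws from $(\delta_\circ+\ell\Lambda)/2$.
> 2. Select $Y'$ from this pool, giving weight $M$ to $\circ$ and weight $e^{f(x)}/\ell(x)$ to $x\in\mathbb X$. If $Y'=\circ$, return $\circ$.
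> 3. Draw $\eta\sim S(Y',\cdot)$. Form a pool from $Y'$ and $N-1$ independent draws from $\Lambda_\eta$.
> 4. Return a member of this pool, selected with weight $e^{f(x)}$.

Let $\mathsf P$ be the kernel of lines 1–2. Let $\mathsf R$ be the kernel of lines 3–4, which leaves $\circ$ fixed. The algorithm has kernel $\mathsf K=\mathsf P\mathsf R$.

Under $\Pi_f(dx)S(x,d\eta)$, the conditional law of $x$ is $\Pi_\eta=w_\eta\Lambda_\eta$, where $w_\eta=e^f/\Lambda_\eta(e^f)$. Given $\eta$, the local move is an i-SIR step for $\Pi_\eta$. By Lemma 2, both $\mathsf P$ and $\mathsf R$ are therefore $\bar\Pi$-reversible and positive semidefinite.

### 2.3 Mixing time

Fix $f\in\mathcal F$ and a step length $s>0$. The first assumption concerns only $\Lambda$ and the metric.

**A1.** Let $m\ge2$ be an integer. Let $\nu_0\le a_0\Lambda$ and $\nu_1\le a_1\Lambda$ be probability measures that can be coupled at distance at most $(m-1)s$ almost surely. Then there is a random path $X_0,\dots,X_m$, with steps of length at most $s$, such that

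$$
\mathrm{Law}(X_0)\le m\nu_0,\qquad \mathrm{Law}(X_m)\le m\nu_1,\qquad
\mathrm{Law}(X_j)\le m\,a_0^{1-j/m}a_1^{j/m}\Lambda\quad\text{for all }j.
$$

**A2.** There are $q\in(0,1]$, $B\ge1$ and $\delta\ge0$ such that:

(i) $\|S(x,\cdot)-S(y,\cdot)\|_{\rm TV}\le1-q$ whenever $\mathrm{dist}(x,y)\le s$;

(ii) $\Lambda_\eta(e^f)<\infty$ and $\Pi_\eta(w_\eta>B)\le\delta$ for every $\eta$.

**A3.** There is $\omega\in(0,1]$ such that $\Lambda(\ell\wedge e^g)\ge\omega\,\Lambda(e^g)$ for every 1-Lipschitz $g$ with $e^g\le w_f$.

Assumption A3 asks the proposal to overlap a fraction $\omega$ of every Lipschitz piece of the target. It holds for all $f\in\mathcal F$ whenever $0<\omega\le\omega(\ell)$. Indeed, $Z_g\le1$ implies $\ell\wedge e^g\ge Z_g(\ell\wedge w_g)$.

**Theorem 3.** *Assume A1–A3. Let $\varepsilon\in(0,1)$ and $\tau=\varepsilon^2/6$. Let $h$ be an integer such that*

$$
e^{-h}\le\omega\tau,\qquad \Pi_f(w_f\ge e^h)\le\tau. \tag{1}
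$$

*With a sufficiently large absolute constant $C_0$, set*

$$
T=C_0\,\frac{Be^{2s}h^3(1+h/s)^3}{q\,\omega}, \tag{2}
$$

*and suppose that $T\delta\le\tau$. Then, for all $N\ge2$, $M\ge Z_f$ and $k\ge2T\log(1/\tau)$,*

$$
\|\mathsf K^k(\circ,\cdot)-\bar\Pi\|_{\rm TV}\le\varepsilon .
$$

The weights may be as large as $e^h$, yet $T$ is polynomial in $h$. The proof, given in Appendix A.3, has three steps:

1. Assumption A3 is Hall's condition for matching the mass of the target to the mass of the proposal.
2. By A1, this matching can be routed through the target with congestion of order $1/\omega$, up to polynomial factors.
3. These paths give a weak Poincaré inequality.

The unknown constant $Z_f$ is handled by halving $M$ until the chain spends a constant fraction of its time in $\mathbb X$; see Appendix A.4.

**Corollary 4.** *Let $\varepsilon\in(0,1)$, and suppose that the assumptions of Theorem 3 hold with $\varepsilon/64$ in place of $\varepsilon$. Given the constants in these assumptions, but not $Z_f$, runs of Algorithm 1 with $N=2$ produce a sample within $\varepsilon$ of $\Pi_f$ using $O(Th\log^2(h/\varepsilon))$ evaluations of $f$.*

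### 2.4 Related Work

The closest result is due to Vence-Nogueira (2026). For $L$-Lipschitz tilts of the standard Gaussian, in the worst case over the dimension, that paper proves the sharp complexity $\Theta(Le^{L^2/8})$, even for exact sampling. Its upper bound uses a proximal chain on a mixture of the Gaussian and its tilt, analysed along transport paths. Its lower bound hides a cap in a random direction. Our upper bound shares the use of a mixture and of transport paths, and it is less precise in that setting. What is new here is a formula for each individual log-concave $\Lambda$, and for discrete spaces, proved without identifying the hardest targets. Talwar (2019) and He and Zhang (2025) give other exponential query bounds for non-log-concave sampling.

For i-SIR and its combination with local moves, see Tjelmeland (2004), Andrieu et al. (2018), Lagutin et al. (2021) and Samsonov et al. (2022). The auxiliary state is the artificial atom of Brockwell and Kadane (2005). With a Gaussian latent variable, our local move is an i-SIR version of the proximal sampler of Lee et al. (2021). Overlap has long been known to govern the estimation of normalizing constants when samples from *both* distributions are supplied (Bennett, 1976).

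Our proofs use multicommodity flows (Sinclair, 1992), overlap of nearby transition laws (Lovász, 1999), and weak Poincaré inequalities (Andrieu et al., 2022). The passage from a global quantity to the absence of bottlenecks is in the spirit of Milman (2010). The discrete argument adapts the method of Plünnecke (1970), in the weighted-cut form of Petridis (2011), to reversible Markov kernels.

## 3 Near-optimality of Ex²MCMC

### 3.1 Log-concave distributions

Let $\Lambda$ have a log-concave density on Euclidean $\mathbb R^d$, and take $S(x,\cdot)=\mathcal N(x,s^2I_d)$. For a centred isotropic Gaussian $\Lambda$, this gives the dependent Gaussian proposals of Lagutin et al. (2021) with a fixed correlation, after rescaling $\eta$.

**Proposition 5.** *For every $s\in(0,1]$ and $f\in\mathcal F$, A1 holds, and A2 holds with $q=1/2$, $B=e$ and $\delta=\exp(1-1/(2s^2))$.*

We now state the main result.

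**Theorem 6.** *Let $\Lambda$ have a log-concave density on $\mathbb R^d$, with $H<\infty$. For every $\varepsilon\in(0,1)$,*

$$
\frac{(1-\varepsilon)^2}{8\,\omega_\star}-1\;\le\;\mathcal Q_\varepsilon\;\le\;\frac{C}{\omega_\star}\Big(\frac{1+H}{\varepsilon^2}\Big)^{9},
$$

*where $C$ is an absolute constant. The upper bound is attained by the sampler of Corollary 4 with any proposal satisfying $\omega(\ell)\ge\omega_\star/2$.*

Both results are proved in Appendix B.1. They require no smoothness, isotropy or strong log-concavity of $\Lambda$. For $\varepsilon=1/4$, the theorem reads

$$
\log(1+\mathcal Q_{1/4})=\log(1/\omega_\star)+O(\log(2+H)).
$$

### 3.2 Discrete distributions

Let $\mathbb X$ be a finite connected graph of diameter $D\ge1$, and let $\Lambda$ be positive. Take $\mathrm{dist}$ to be $\beta$ times the graph distance. Write $x\simeq y$ if $x$ and $y$ are equal or adjacent.

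**H1.** There is a $\Lambda$-reversible kernel $\mathsf W$ with $\mathsf W(x,y)>0$ exactly when $x\simeq y$. Whenever $x\simeq y$, the laws $\mathsf W(x,\cdot)$ and $\mathsf W(y,\cdot)$ have a coupling $(x',y')$ with $x'\simeq y'$ almost surely.

The coupling condition is known as non-negative sectional curvature (Caputo et al., 2024). It holds in the following cases.

- *Product distributions with the Hamming distance.* Resample the same random coordinate to the same value in both copies.
- *The uniform distribution on a finite group with a symmetric, conjugation-invariant generating set.* Multiply both copies by the same element, drawn uniformly from the generators and the identity. This covers all abelian Cayley graphs, and permutations with the transposition distance.

**Proposition 7.** *H1 implies A1 with $s=\beta$.*

**Theorem 8.** *Assume H1, and let $q$ be the minimum of $\mathsf W(x,y)$ over adjacent pairs. For every $\varepsilon\in(0,1)$,*

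$$
\frac{(1-\varepsilon)^2}{8\,\omega_\star}-1\;\le\;\mathcal Q_\varepsilon\;\le\;\frac{C_\beta\,(D+\log(1/\varepsilon))^9}{q\,\omega_\star},
$$

*where $C_\beta$ depends only on $\beta$. For a product distribution with $n$ coordinates, $q$ may be replaced by $1/n$, whatever the alphabets and marginals.*

The proofs are in Appendix B.2.

## 4 Examples

**The hypercube** Let $\Lambda$ be uniform on $\{0,1\}^n$, and let $f$ change by at most $\beta$ when one coordinate is flipped. Write $\mathrm{kl}$ for the divergence between Bernoulli laws, and set

$$
p_\beta=\frac1{1+e^\beta},\qquad \rho=\frac1\beta\log\frac{2}{1+e^{-\beta}},\qquad E(\beta)=\mathrm{kl}(\rho\,\|\,1/2).
$$

**Corollary 9.** *For fixed $\beta>0$, as $n\to\infty$, $\log\mathcal Q_{1/4}=nE(\beta)+O_\beta(\log n)$.*

Neither kind of move attains this exponent alone. Selection from a pool generated independently of $f$ has exponent at least $\mathrm{kl}(p_\beta\|1/2)$. For single-flip chains, the worst-start mixing time has exponent at least $\log\cosh(\beta/2)$. At $\beta=1$, these two exponents are about $0.111$ and $0.120$, while $E(1)\approx0.029$.

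**Laplace priors** The gain over independent proposals from $\Lambda$ can be exponential.

**Corollary 10.** *Let $\Lambda$ have density $2^{-d}\exp(-\sum_i|x_i|)$, and let $f$ range over the $(1-\gamma)$-Lipschitz functions for the Euclidean norm, with $0<\gamma<1$. Then $\mathcal Q_{1/4}\le C\gamma^{-11}$ in every dimension. A sampler with the same accuracy that selects from a pool of draws with marginal law $\Lambda$ needs at least $e^{1/(4\gamma)}/4$ draws.*

The claims in both examples are proved in Appendix C.

**Some geometric assumption is necessary** Take $\lfloor e^\beta\rfloor$ equally weighted points at mutual distance $\beta$. Then $H\le\beta$. Each $w_f$ satisfies either $\min w_f\ge e^{-\beta/2}$ or $\max w_f\le e^{\beta/2}$, so $1/\omega_\star\le e^{\beta/2}$. However, one hidden point of height $\beta$ carries at least half of the target mass, which forces $\mathcal Q_{1/4}\ge\lfloor e^\beta\rfloor/4-1$. Thus the upper bound of Theorem 6 fails on general metric spaces.

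## 5 Conclusions

For Lipschitz tilts of a log-concave distribution, the inverse of the best worst-case overlap determines the number of evaluations, at fixed accuracy, up to a polynomial in $H$. Ex²MCMC with an auxiliary state attains this bound. The best proposal depends only on $\Lambda$, but we give no efficient method for computing it. Learning it with a normalizing flow, and reducing the polynomial factor, are natural next problems.

# Supplementary Material

## A Proofs of the results of Section 2

**Notations** When $f$ is fixed, we write $Z,w,\Pi$ for $Z_f,w_f,\Pi_f$. For a $\bar\Pi$-reversible kernel $\mathsf A$, let $\mathcal E_{\mathsf A}(\varphi)=\langle\varphi,(I-\mathsf A)\varphi\rangle_{\bar\Pi}$.

### A.1 Proof of Theorem 1

Fix $\theta_0>\omega_\star$ and set $\theta=4\theta_0/(1-\varepsilon)$. We show that an $\varepsilon$-accurate algorithm with $k$ evaluations satisfies $(k+1)\theta\ge(1-\varepsilon)/2$. Letting $\theta_0\downarrow\omega_\star$ then gives the theorem. We may assume that $\theta<1$.

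*A hard random target.* Let $\mathcal U$ be the convex set of functions $u\ge0$ with $\Lambda(u)\le1$ and $u(x)\le e^{\mathrm{dist}(x,y)}u(y)$ for all $x,y$. Its members satisfy $u(x)\le1/\Lambda(e^{-\mathrm{dist}(x,\cdot)})$, and so they are equicontinuous at each point. By the Arzelà–Ascoli theorem and Fatou's lemma, $\mathcal U$ is compact and metrizable for pointwise convergence. Each map $u\mapsto\Lambda(u\wedge w_f)$ is concave, and it is continuous by dominated convergence.

Every $u\in\mathcal U$ lies below a positive probability density, so $\Lambda(u\wedge w_f)<\theta_0$ for some $f\in\mathcal F$. By compactness, finitely many densities $w_i=w_{f_i}$, $1\le i\le n$, suffice for all $u$. The convex set

$$
\{z\in\mathbb R^n:\ \text{for some }u\in\mathcal U,\ z_i\le\Lambda(u\wedge w_i)\text{ for all }i\}
$$

is then disjoint from $(\theta_0,\infty)^n$. A separating hyperplane has a non-negative normal vector. Normalizing it gives the law of a random index $I$ with

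$$
\mathbb E\,\Lambda(u\wedge w_I)\le\theta_0\qquad\text{for all }u\in\mathcal U. \tag{3}
$$

*The background.* Define the pointwise upper quantile

$$
v(x)=\max_{J:\ \mathbb P(I\in J)\ge\theta}\ \min_{i\in J}w_i(x).
$$

Then $\log v\in\mathcal F$. For every $x$,

$$
\mathbb P(w_I(x)\ge v(x))\ge\theta,\qquad \mathbb P(w_I(x)>v(x))<\theta. \tag{4}
$$

Apply (3) to $u=v/\max(1,\Lambda(v))$. Since $u\le v$, the first inequality in (4) gives $\theta\min(1,\Lambda(v))\le\theta_0$. Hence $\Lambda(v)\le(1-\varepsilon)/4$.

*Indistinguishability.* Let $g_i=\log\max(2v,w_i)\in\mathcal F$ and $A_i=\{w_i>v\}$. Since $Z_{g_i}\ge1$,

$$
\Pi_{g_i}(A_i^c)\le2\Lambda(v)\le(1-\varepsilon)/2 .
$$

On input $g_i$, the algorithm must therefore return a point of $A_i$ with probability at least $(1-\varepsilon)/2$.

Now run it on input $\log(2v)$. Its queries and its output are at most $k+1$ points, and they are independent of $I$. By (4), the probability that one of them lies in $A_I$ is at most $(k+1)\theta$. Near every point outside $A_I$, the functions $g_I$ and $\log(2v)$ coincide. So if none of these points lies in $A_I$, the run on $g_I$ with the same random bits is identical, and its output misses $A_I$. This proves that $(k+1)\theta\ge(1-\varepsilon)/2$. ∎

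### A.2 Proof of Lemma 2

Let $P$ be the i-SIR kernel, and let $X_1,\dots,X_N$ be independent with law $\lambda$. By exchangeability,

$$
\langle\varphi,P\psi\rangle_\mu=\frac1N\,\mathbb E\,\frac{\big(\sum_iv(X_i)\varphi(X_i)\big)\big(\sum_iv(X_i)\psi(X_i)\big)}{\sum_iv(X_i)} .
$$

This form is symmetric and positive semidefinite. From $x$, each of the $N-1$ new candidates contributes the measure

$$
\mu(dy)\ \mathbb E\Big[\Big(v(x)+v(y)+\sum_{i=3}^Nv(X_i)\Big)^{-1}\Big].
$$

Jensen's inequality and $\lambda(v)=1$ give the stated lower bound. ∎

### A.3 Proof of Theorem 3

We use the measure version of König's matching theorem (Strassen, 1965; Kellerer, 1984). Let $\mu,\mu'$ be finite Borel measures on Polish spaces $\mathbb X,\mathbb Y$, and let $E\subset\mathbb X\times\mathbb Y$ be closed. Consider the measures carried by $E$ whose marginals are dominated by $\mu$ and $\mu'$. The supremum of their total masses equals

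$$
\inf\{\mu(U)+\mu'(V):\ U,V\text{ Borel},\ E\subset(U\times\mathbb Y)\cup(\mathbb X\times V)\}. \tag{5}
$$

This follows from the usual statement for couplings by adding a dummy point to each space.

Two lemmas prepare the proof. Both are stated under the assumptions of Theorem 3. Set

$$
m_\star=\lceil6h/s\rceil+1,\qquad \kappa=18\,e^{1+2s}\,h\,m_\star/\omega .
$$

**Lemma 11.** *Let $t\le h-1$. Let $A$ be a Borel set on which $w\ge e^t$, and suppose that $u:=e^t\Lambda(A)\ge e^{-4h}$. Then there are $m\le m_\star$ and a random path $X_0,\dots,X_m$, starting in $A$ and with steps of length at most $s$, such that*

$$
\mathrm{Law}(X_j)\le\frac\kappa u\,\Pi\quad(0\le j\le m),\qquad
\mathrm{Law}(X_m)\le\frac\kappa u\,(w\wedge\ell)\Lambda .
$$

*Proof.* Apply (5) with $\mu=\Lambda(\cdot\mid A)$, $\mathbb Y=\mathbb X\times\{1,\dots,6h\}$, and

$$
\mu'(dy\times\{r\})=\frac{\ell(y)\wedge e^{t-r+1}}{\omega u}\,\Lambda(dy),\qquad
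E=\{(x,(y,r)):\mathrm{dist}(x,y)\le r\}.
$$

Let $(U,V)$ cover $E$, and let $F\subset A\setminus U$ be compact and non-empty. Then $V$ contains every $(y,r)$ with $\mathrm{dist}(y,F)\le r$.

The function $g=t-\mathrm{dist}(\cdot,F)$ is 1-Lipschitz. It satisfies $e^g\le w$, because $\log w$ is 1-Lipschitz and is at least $t$ on $F$. Apply A3, and split the resulting integral according to the distance from $F$:

$$
\omega u\,\mu(F)\le\omega\Lambda(e^g)\le\Lambda(\ell\wedge e^g)\le\omega u\,\mu'(V)+e^{t-6h}.
$$

Since $\omega\ge e^{-h}$ and $u\ge e^{-4h}$, the last term is at most $\omega u/2$. Inner regularity now gives $\mu(U)+\mu'(V)\ge1/2$.

By (5), there is an admissible measure on $E$ of mass at least $1/3$. Some value of $r$ carries mass at least $1/(18h)$. Normalizing this part gives a coupling, at distance at most $r$, of probability measures

$$
\nu_0\le c\,e^t\,\mathbf 1_A\Lambda,\qquad \nu_1\le c\,(\ell\wedge e^{t-r})\Lambda,\qquad c=\frac{18eh}{\omega u}.
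$$

Apply A1 with $m=\lceil r/s\rceil+1$. The resulting path starts in $A$ and satisfies

$$
\mathrm{Law}(X_j)\le mc\,e^{t-rj/m}\Lambda,\qquad \mathrm{Law}(X_m)\le mc\,\ell\Lambda .
$$

Since $ms\le r+2s$, we have $\log w(X_j)\ge t-js\ge t-rj/m-2s$ almost surely. Hence $\mathrm{Law}(X_j)\le mc\,e^{2s}w\Lambda$. Both claims follow because $mc\,e^{2s}\le\kappa/u$. ∎

For a bounded measurable function $\psi$ on $\mathbb X$, define

$$
\Gamma(x)=\int(\psi(x)-\Pi_\eta(\psi))^2\,S(x,d\eta),\qquad
\mathcal V(\psi)=\Pi(\Gamma),\qquad
\mathcal G(\psi)=\Lambda((w\wedge\ell)\psi^2).
$$

Thus $\mathcal V(\psi)$ is the mean of $\mathrm{Var}_{\Pi_\eta}(\psi)$ for $\eta\sim\Pi S$.

**Lemma 12.** *Let $C_1=8e^2h^2(m_\star+1)^2\kappa/q$. If $|\psi|\le1$, then*

$$
\Pi(\psi^2)\le C_1\big(\mathcal G(\psi)+\mathcal V(\psi)\big)+4\tau .
$$

*Proof.* If $\mathrm{dist}(x,y)\le s$, the measure $S(x,\cdot)\wedge S(y,\cdot)$ has mass at least $q$. Integrating the inequality

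$$
(\psi(x)-\psi(y))^2\le2(\psi(x)-\Pi_\eta(\psi))^2+2(\psi(y)-\Pi_\eta(\psi))^2
$$

against this measure gives

$$
(\psi(x)-\psi(y))^2\le\frac2q\big(\Gamma(x)+\Gamma(y)\big). \tag{6}
$$

By (1), each of the sets $\{\psi^2\le e^{-h}\}$, $\{w<e^{-h}\}$ and $\{w\ge e^h\}$ contributes at most $\tau$ to $\Pi(\psi^2)$. Split the rest of the space into the $2h^2$ sets

$$
A=\{e^{-i}<\psi^2\le e^{1-i},\ \ e^t\le w<e^{t+1}\},
$$

indexed by integers $1\le i\le h$ and $-h\le t\le h-1$. Put $u=e^t\Lambda(A)$. The sets with $u<e^{-4h}$ contribute at most $2eh^2e^{-4h}\le e^{-h}\le\tau$ in total.

For any other set, take the path of Lemma 11. By the Cauchy–Schwarz inequality and (6),

$$
\begin{aligned}
e^{-i}\le\mathbb E\,\psi(X_0)^2
&\le(m+1)\Big(\mathbb E\,\psi(X_m)^2+\frac4q\sum_{j=0}^m\mathbb E\,\Gamma(X_j)\Big)\\
&\le\frac{4(m+1)^2\kappa}{q\,u}\big(\mathcal G(\psi)+\mathcal V(\psi)\big).
\end{aligned}
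$$

This set contributes at most $e^2e^{-i}u$ to $\Pi(\psi^2)$. Summing over the sets proves the lemma. ∎

*Proof of Theorem 3.* Let $p=\bar\Pi(\mathbb X)\le1/2$. Take $\varphi:\mathbb X\cup\{\circ\}\to[0,1]$, and set $\psi=\varphi-\varphi(\circ)$ on $\mathbb X$.

For the global step, the normalized weight is at most $2$ at $\circ$, and at most $w/\ell$ on $\mathbb X$. Since $\bar\Pi(\{\circ\})\ge1/2$, Lemma 2 gives

$$
\mathsf P(x,\{\circ\})\ge\frac{N-1}{2\,(w(x)/\ell(x)+N)}\ge\frac16\min\Big(1,\frac{\ell(x)}{w(x)}\Big).
$$

By reversibility, $\mathcal E_{\mathsf P}(\varphi)\ge p\,\mathcal G(\psi)/6$.

For the local step, condition on $\eta$. On pairs with $w_\eta(x),w_\eta(y)\le B$, Lemma 2 bounds the kernel from below by $\Pi_\eta(dy)/(2B)$. The remaining pairs have $\Pi_\eta\otimes\Pi_\eta$-probability at most $2\delta$, and $|\varphi(x)-\varphi(y)|\le1$. Therefore

$$
\mathcal E_{\mathsf R}(\varphi)\ge\frac{p}{2B}\big(\mathcal V(\psi)-\delta\big).
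$$

Choose $C_0$ in (2) so that $T\ge6BC_1$. We have $\mathrm{Var}_{\bar\Pi}(\varphi)\le p\,\Pi(\psi^2)$ and $T\delta\le\tau$. Lemma 12 thus gives

$$
\mathrm{Var}_{\bar\Pi}(\varphi)\le T\big(\mathcal E_{\mathsf P}(\varphi)+\mathcal E_{\mathsf R}(\varphi)\big)+5\tau. \tag{7}
$$

Let $2\varphi_k$ be the density of $\mathsf K^k(\circ,\cdot)$ with respect to $\bar\Pi$, and let $V_k=\mathrm{Var}_{\bar\Pi}(\varphi_k)$. By reversibility, $\varphi_{k+1}=\mathsf R\chi$ with $\chi=\mathsf P\varphi_k$. All these functions take values in $[0,1]$, because $\varphi_0$ does.

The spectra of $\mathsf P$ and $\mathsf R$ lie in $[0,1]$, where $1-z^2\ge1-z\ge z^2(1-z)$. Hence

$$
V_k-\mathrm{Var}_{\bar\Pi}(\chi)\ge\mathcal E_{\mathsf P}(\chi),\qquad
\mathrm{Var}_{\bar\Pi}(\chi)-V_{k+1}\ge\mathcal E_{\mathsf R}(\chi).
$$

Add these inequalities and apply (7) to $\chi$. Since $\mathrm{Var}_{\bar\Pi}(\chi)\ge V_{k+1}$, we get $V_k-V_{k+1}\ge(V_{k+1}-5\tau)/T$. It follows that $V_k\le5\tau+(1+1/T)^{-k}$, which is at most $6\tau$ for $k\ge2T\log(1/\tau)$. The total variation distance is then at most $\sqrt{V_k}\le\varepsilon$. ∎

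### A.4 Proof of Corollary 4

Under $\ell\Lambda$, the ratio $w/\ell$ has mean one. By A3 with $g=\log w$, the mean of $1\wedge(w/\ell)$ is at least $\omega$. Hence $w/\ell\ge\omega/2$ with probability at least $\omega/2$.

Draw $n_0=\lceil(2/\omega)\log(8/\varepsilon)\rceil$ independent points from $\ell\Lambda$. Let $M_0$ be $2/\omega$ times the largest observed value of $e^f/\ell$. By the preceding bound and Markov's inequality, with probability at least $1-\varepsilon/4$,

$$
Z\le M_0\le2^JZ,\qquad J=\Big\lceil\log_2\frac{16n_0}{\omega\varepsilon}\Big\rceil=O(h).
$$

Condition on such a value of $M_0$.

For $j=0,\dots,J$, run $n_1=\lceil C\log(8(J+1)/\varepsilon)\rceil$ independent chains from $\circ$ with $M=2^{-j}M_0$, where $C$ is a large absolute constant. Each run has the length required by Theorem 3 for accuracy $\varepsilon/64$. Stop at the first $j$ for which at least a quarter of the runs end in $\mathbb X$.

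Let $j_\star$ be the index with $Z\le M<2Z$. Theorem 3 applies for every $j\le j_\star$. By Hoeffding's inequality, with probability at least $1-\varepsilon/8$, all the observed fractions for these indices are within $3/64$ of $Z/(M+Z)$. At $j_\star$ this ratio exceeds $1/3$. The search therefore stops with $M\ge Z$ and $\bar\Pi(\mathbb X)\ge1/6$.

Run $n_1$ fresh chains with this $M$, and return the first endpoint that lies in $\mathbb X$. There is one with probability at least $1-\varepsilon/8$. Its conditional law is within $2(\varepsilon/64)/\bar\Pi(\mathbb X)\le\varepsilon/4$ of $\Pi$. If the search does not stop, or no endpoint lies in $\mathbb X$, return an arbitrary point.

The total error is at most $\varepsilon$. Each iteration needs at most two new evaluations, which gives the stated cost. ∎

## B Proofs of the results of Section 3

### B.1 Proofs of Proposition 5 and Theorem 6

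*Assumption A1.* The measures $\nu_0,\nu_1$ have Lebesgue densities $\rho_0,\rho_1$ and finite second moments. Let $\Phi$ be the optimal map between them for the quadratic cost. Put $\Phi_t=(1-t)\,\mathrm{id}+t\Phi$.

By McCann (1997), the image of $\nu_0$ under $\Phi_t$ has a density $\rho_t$, and $\nu_0$-almost everywhere

$$
\rho_0(x)=\rho_t(\Phi_t(x))\det\big((1-t)I_d+t\nabla\Phi(x)\big),
$$

where $\nabla\Phi(x)$ is symmetric and positive definite. Let $\lambda$ be the density of $\Lambda$. Concavity of $\log\det$ and of $\log\lambda$ gives

$$
\rho_t(\Phi_t(x))\le\rho_0(x)^{1-t}\rho_1(\Phi(x))^t\le a_0^{1-t}a_1^t\,\lambda(\Phi_t(x)).
$$

For $X\sim\nu_0$, optimality gives $\mathbb E|\Phi(X)-X|^2\le(m-1)^2s^2$. The event $|\Phi(X)-X|\le ms$ thus has probability at least $1-(m-1)^2/m^2\ge1/m$. Conditionally on this event, the path $X_j=\Phi_{j/m}(X)$ satisfies A1.

*Assumption A2.* Two Gaussians with covariance $s^2I_d$ and means at distance at most $s$ have total variation distance less than $1/2$. This proves (i).

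The measure $\Lambda_\eta\propto e^{-|x-\eta|^2/(2s^2)}\Lambda(dx)$ is $s^{-2}$-strongly log-concave. It therefore satisfies the concentration bound (Ledoux, 2001)

$$
\Lambda_\eta\big(e^{t(f-\Lambda_\eta f)}\big)\le e^{s^2t^2/2}.
$$

Jensen's inequality gives $w_\eta\le e^{f-\Lambda_\eta f}$. Taking $t=s^{-2}\ge1$, we obtain

$$
\Pi_\eta(w_\eta>e)\le e^{1-t}\Lambda_\eta(w_\eta^t)\le\exp\big(1-1/(2s^2)\big).
$$

This proves Proposition 5. ∎

*Proof of Theorem 6.* The lower bound is Theorem 1. For the upper bound, take $\omega=\omega_\star/2\ge e^{-H}/4$ and $\tau=(\varepsilon/64)^2/6$. Since $z\log z\ge-1$, Markov's inequality gives $\Pi_f(w_f\ge e^h)\le(H+1)/h$. Hence (1) holds for all $f\in\mathcal F$ with $h=\lceil C'(1+H)/\varepsilon^2\rceil$, for a large absolute constant $C'$.

Take $s=(bh)^{-1/2}$ with $b\ge1$. By Proposition 5,

$$
T=O(b^{3/2}h^{15/2}/\omega),\qquad \delta=e^{1-bh/2}.
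$$

Because $\omega\tau\ge e^{-h}$, a large absolute constant $b$ ensures that $T\delta\le\tau$. Corollary 4 then gives $O(h^{17/2}\log^2(h/\varepsilon)/\omega)$ evaluations. This is $O(h^9/\omega)$, since $h\ge\varepsilon^{-2}$. ∎

### B.2 Proofs of Proposition 7 and Theorem 8

*Proof of Proposition 7.* For $V\subset\mathbb X$, let $\mathcal N(V)=\{x:x\simeq v\text{ for some }v\in V\}$. Form a network with layers $0,\dots,m$, each a copy of $\mathbb X$. Join $(x,j)$ to $(y,j+1)$ when $x\simeq y$. For $\zeta>0$, put

$$
b_j=a_0^{1-j/m}a_1^{j/m}e^{\zeta j(m-j)},\qquad\text{so that}\qquad b_j^2>b_{j-1}b_{j+1}. \tag{8}
$$

Give the vertices the capacities $\nu_0$ in layer $0$, $\nu_1$ in layer $m$, and $b_j\Lambda$ in each inner layer $j$. In every layer, the capacity is at most $b_j\Lambda$.

Let $\mathcal C$ be a set of vertices of minimum total capacity that meets every path from layer $0$ to layer $m$. We claim that $\mathcal C$ avoids the inner layers.

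Suppose that it meets an inner layer $j$. Let $U_-$ be the set of vertices in layer $j-1$ that can be reached from layer $0$ by a path disjoint from $\mathcal C$. Define $U_+$ in layer $j+1$ in the same way, using paths to layer $m$. Put

$$
U=\mathcal N(U_-)\cap\mathcal N(U_+).
$$

Every vertex of $U$ in layer $j$ belongs to $\mathcal C$, because $\mathcal C$ is a cut. Conversely, inner capacities are positive, so each vertex of $\mathcal C$ in layer $j$ is the only vertex of $\mathcal C$ on some path. Thus $U$ is exactly the part of $\mathcal C$ in layer $j$, and it is non-empty.

For $V\subset U$, replacing $V$ by $\mathcal N(V)\cap U_-$ in layer $j-1$ gives another cut. The same holds on the other side. Minimality yields

$$
b_{j\pm1}\,\Lambda(\mathcal N(V)\cap U_\pm)\ge b_j\,\Lambda(V). \tag{9}
$$

Now let $x\in U_-$ and $v\in U$ satisfy $x\simeq v$. Couple their steps $x',v'$ as in H1. If $v'\in U_+$, then $x\simeq x'\simeq v'$, so $x'\in U$. Consequently,

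$$
\mathsf W(x,U)\ge\mathsf W(v,U_+). \tag{10}
$$

Define the positive quantities

$$
F_\pm=\sum_{x\in U_\pm}\Lambda(x)\mathsf W(x,U)=\sum_{v\in U}\Lambda(v)\mathsf W(v,U_\pm),
$$

where the two sums agree by reversibility. With $V_z=\{v\in U:\mathsf W(v,U_+)>z\}$, inequalities (10) and (9) give

$$
F_-\ge\int_0^1\Lambda(\mathcal N(V_z)\cap U_-)\,dz
\ge\frac{b_j}{b_{j-1}}\int_0^1\Lambda(V_z)\,dz=\frac{b_j}{b_{j-1}}F_+ .
$$

Exchanging the two sides gives $F_+\ge(b_j/b_{j+1})F_-$. Together these inequalities contradict (8), which proves the claim.

The cut therefore lies in layers $0$ and $m$. Each pair in the support of the assumed coupling is joined by a path, so one of its endpoints lies in $\mathcal C$. The capacity of $\mathcal C$ is thus at least one.

By the max-flow min-cut theorem, there is a probability distribution on paths whose marginals respect all the capacities. The set of paths is finite, so we may let $\zeta\downarrow0$ along a convergent subsequence. The limit satisfies A1, even without the factors $m$. ∎

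*Proof of Theorem 8.* Let the latent variable be the unordered pair $\eta=\{x,x'\}$, where $x'\sim\mathsf W(x,\cdot)$. By reversibility, $\Lambda_\eta$ is uniform on $\eta$. Hence A2 holds with $s=\beta$, the stated $q$, $B=2$ and $\delta=0$.

For a product distribution, let $\eta$ instead record a uniformly random index and all the other coordinates. Then A2 holds with $q=1/n$, $B=e^\beta$ and $\delta=0$.

In both cases $e^{-\beta D}\le w_f\le e^{\beta D}$, so $\omega_\star\ge e^{-\beta D}$. Take $\omega=\omega_\star/2$. Condition (1) holds for some $h=O_\beta(D+\log(1/\varepsilon))$, and then $T=O_\beta(h^6/(q\omega))$. Proposition 7, Corollary 4 and Theorem 1 complete the proof. ∎

## C Proofs of the results of Section 4

### C.1 The hypercube

Write $|x|$ for the Hamming weight. By Theorem 8, it suffices to show that $\log(1/\omega_\star)=nE(\beta)+O_\beta(\log n)$. Direct computation gives $p_\beta<\rho<1/2$ and $\mathrm{kl}(\rho\|p_\beta)=E(\beta)$.

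*Upper bound on $\omega_\star$.* Consider the normalized weights $w_z(x)=e^{\beta(\rho n-|x\oplus z|)}$. Average over $z$, and use translation invariance and concavity of the overlap in $\ell$. Chernoff's bound then gives, for every $\ell$,

$$
\omega(\ell)\le\Lambda(1\wedge w_0)
=\mathbb P(\mathrm{Bin}(n,\tfrac12)\le\rho n)+\mathbb P(\mathrm{Bin}(n,p_\beta)>\rho n)\le2e^{-nE(\beta)}.
$$

*Lower bound on $\omega_\star$.* Put $V_i=\mathbb P(\mathrm{Bin}(n,1/2)\le i)$, so that $V_i\le e^{\beta(i-\rho n)}$. Fix $f\in\mathcal F$. We may assume that $\Lambda(1\wedge w)<1/2$. The set $A=\{w\ge1\}$ then satisfies $\Lambda(A)<1/2$ and $\Pi(A)>1/2$. Let $k$ be the least integer with $\Lambda(A)\le V_k$.

Harper's (1966) theorem states that the $j$-neighbourhood of a set of measure at least $V_i$, with $i\ge0$, has measure at least $V_{i+j}$. Apply it to $A^c$. The points at Hamming distance greater than $j$ from $A^c$ have measure at most $V_{k-j}$. At distance $j+1$ from $A^c$, we have $w\le e^{\beta(j+1)}$. Therefore

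$$
\frac12\le\sum_{j=0}^ke^{\beta(j+1)}V_{k-j}\le(n+1)\,e^{\beta(k+1-\rho n)}.
$$

It follows that $k\ge\rho n-O_\beta(\log n)$. Stirling's formula gives

$$
\Lambda(1\wedge w)\ge\Lambda(A)>V_{k-1}\ge e^{-nE(\beta)-O_\beta(\log n)}.
$$

This proves Corollary 9. ∎

*Each kind of move alone.* The target $w_z\Lambda$ gives mass at least $3/4$ to the ball of radius $p_\beta n+\sqrt n$ around $z$. For uniform $z$, any given point lies in this ball with probability at most $\exp(-n\,\mathrm{kl}(p_\beta\|1/2)+O_\beta(\sqrt n))$. A union bound proves the claim about pools.

For even $n$ and $f(x)=\beta\,\big||x|-n/2\big|$, we have $Z_f\ge\cosh(\beta/2)^n$. The middle layer therefore has mass at most $\cosh(\beta/2)^{-n}$, and it separates two sets of equal mass. A $\Pi_f$-invariant single-flip chain started from $\Pi_f$ conditioned on one of these sets needs $\Omega(\cosh(\beta/2)^n)$ steps to reach the other with constant probability.

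### C.2 Laplace priors

Let $\Lambda$ be the product Laplace distribution. Bobkov and Ledoux (1997) prove that $\max_i|\partial_ig|\le c<1$ implies

$$
\mathrm{KL}(\Pi_g\|\Lambda)\le\frac{2}{1-c}\,\Pi_g(|\nabla g|^2).
$$

Put $L=1-\gamma$, and apply this to $g=tf$ with $0<t\le1$. Taking $t=1$ gives $H\le2/\gamma$. Letting $t\downarrow0$ gives $\mathrm{Var}_\Lambda(f)\le4$. Moreover,

$$
\log Z_f-\Lambda(f)=\int_0^1\frac{\mathrm{KL}(\Pi_{tf}\|\Lambda)}{t^2}\,dt
\le\int_0^1\frac{2L^2}{1-tL}\,dt\le2\log(1/\gamma).
$$

By Chebyshev's inequality, $w_f\ge e^{-3}\gamma^2$ on a set of $\Lambda$-measure at least $5/9$. Thus $\omega_\star\ge(5/9)e^{-3}\gamma^2$. After rescaling space by $L$, Theorem 6 gives $\mathcal Q_{1/4}\le C\gamma^{-11}$.

Finally, take $f(x)=(1-\gamma)x_1$. The set $\{x_1>1/(4\gamma)\}$ has target probability at least $e^{-1/4}/2>3/8$, while its $\Lambda$-probability is $e^{-1/(4\gamma)}/2$. A sampler with error $1/4$ must reach this set with probability at least $1/8$. By a union bound, its pool must contain at least $e^{1/(4\gamma)}/4$ draws. This proves Corollary 10. ∎
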